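\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{problem}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\mW}{{\mathbf W}}
\newcommand{\mH}{{\mathbf H}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\mP}{{\mathbb P}}
\newcommand{\mF}{{\mathbb F}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stochastic control and single-shot thermodynamics:\\ complete finite-time second laws for overdamped\\ systems in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study overdamped Langevin dynamics in $\mR^n$ with an unrestricted time-varying potential, and ask which transitions between distributions can be made in a given time when the work must stay within a budget in each run. For $n\ge2$, and allowing arbitrarily small slack in time and work, we determine the least error of such a transition between arbitrary non-equilibrium densities. It equals the largest violation of a family of second laws, indexed by the solutions of one differential inequality. The family contains the thermomajorization conditions, which govern the case of unlimited time. For an equilibrium start, and assuming finite first moments, the least probability of failure reduces to a Gaussian version of the Kantorovich--Rubinstein formula. In particular, the least probability of spending more than the free energy difference in time $t_f$ is asymptotic to $W_1/\sqrt{\pi t_f}$, where $W_1$ is the Wasserstein-1 distance between the two equilibria. We also obtain the exact trade-off between time, work and error for erasing a bit stored in a box. In dimension one we prove the lower bounds only.
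\end{abstract}

\section{Introduction}
For a small system in contact with a heat bath, the second law of thermodynamics has been sharpened in two directions. Stochastic thermodynamics accounts for the duration of a process, and finds the least \emph{average} work of a transition that has to be completed in a given time \cite{SchSei,Aur11,Aur12,CGT}. Single-shot thermodynamics accounts for fluctuations, and asks which transitions are possible when the work has to stay within a budget \emph{in each run} \cite{HO,Aberg,Egloff}. Its answer, thermomajorization, replaces the free energy inequality by a family of inequalities, but it places no limit on the duration. A device with a clock and a finite supply of energy per operation faces both constraints. This paper determines what is possible under both, for overdamped systems with a freely adjustable potential in dimension at least two.

The model is
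\begin{equation}\label{eq:sde}
dx(t)=-\nabla\mH(t,x(t))\,dt+\sqrt2\,dB(t),\qquad x(0)\sim\rho_0,
\end{equation}
where $x\in\mR^n$, $B$ is a standard Wiener process, and the units make $k_BT$ and the mobility equal to one. The control is the Hamiltonian $\mH$. It is scheduled in advance, starts at $\mH_0$ and ends at $\mH_f$. The least average of the work $\mW$ needed to reach a density $\rho_f$ at time $t_f$ is
\begin{equation}\label{eq:W2law}
\min\mE\{\mW\}=\Delta\mF+\frac1{t_f}W_2(\rho_0,\rho_f)^2 ,
\end{equation}
where $\Delta\mF$ is the change in free energy and $W_2$ is the Wasserstein-2 distance. This law is due to Aurell et al.\ \cite{Aur11,Aur12}. Chen, Georgiou and Tannenbaum \cite{CGT} developed it as a multivariable regulator problem. They contrast it with the Jarzynski equality \cite{Jar}, which constrains fluctuations but does not involve $t_f$. They also point to multi-well potentials, large deviations and finite-time erasure as the next questions.

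We take up their regulator problem with the average cost replaced by the constraint $\mW\le w$. Put $g_0=e^{-\mH_0}$ and $g_f=e^{w-\mH_f}$. Our main result, Theorem~\ref{thm:main}, implies that for $n\ge2$ the transition can be made in time $t_f$, up to arbitrarily small tolerances, if and only if
\begin{equation}\label{eq:laws}
\int\Phi\Big(t_f,x,\frac{\rho_f}{g_f}\Big)g_f\,dx\le\int\Phi\Big(0,x,\frac{\rho_0}{g_0}\Big)g_0\,dx
\end{equation}
for every suitably normalized $\Phi(t,x,r)$ that is convex and nondecreasing in $r$ and satisfies
\begin{equation}\label{eq:bellman}
\Phi_t+\frac{|\nabla\Phi_r|^2}{4\Phi_{rr}}\le0 .
\end{equation}
Throughout, $\nabla$ acts on $x$. When \eqref{eq:laws} fails, its largest violation is exactly the least achievable error. Functions of $r$ alone give thermomajorization, and powers of $r$ lead to the bound in \eqref{eq:W2law}. A third family of solutions, built from the bivariate normal distribution, settles the case of an equilibrium start (Theorem~\ref{thm:KR}).

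The closest earlier work is the following. The order now called thermomajorization goes back to \cite{RSS}, and its role in single-shot thermodynamics to \cite{HO,Aberg,Egloff}. Versions that allow a probability of failure appear in \cite{Egloff,Renes}. Perry et al.\ \cite{Perry} realize it by elementary operations, and Lostaglio and Korzekwa \cite{LK} give complete laws for Markovian thermalization at a fixed Hamiltonian. None of these characterizations involves a deadline. The worst-case work of a given protocol of any speed is studied in \cite{Dahl}. Cavina, Mari and Giovannetti \cite{CMG} maximize the probability of meeting a budget in unlimited time. Miller and Perarnau-Llobet \cite{MP} pose the finite-time question, and treat it for slowly driven discrete systems with protocols made of two isotherms and a quench. For \eqref{eq:sde} with $n\ge2$, Theorem~\ref{thm:KR} answers it at every speed and over all protocols. The least average work of finite-time erasure is found in \cite{Aur12,PEB}.

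Section~\ref{sec:pre} collects background, and Section~\ref{sec:reg} states the problem and its solution. The second laws are proved in Section~\ref{sec:nec}. Section~\ref{sec:con} constructs protocols, and Section~\ref{sec:comp} shows that they leave no gap. Section~\ref{sec:KR} treats an equilibrium start, and Section~\ref{sec:eg} applies the result to erasure.

\section{Preliminaries}\label{sec:pre}
\subsection{Stochastic thermodynamics}
The end Hamiltonians $\mH_0,\mH_f$ are measurable functions with values in $(-\infty,\infty]$ and integrable Boltzmann factors. A \emph{protocol} of duration $\tau\ge0$ is a function $\mH(t,x)$ for which $[0,\tau]$ splits into finitely many intervals, on the closure of each of which $\mH$ is smooth, has bounded Hessian in $x$, and has $e^{-\mH(t,\cdot)}$ integrable. A jump, or \emph{quench}, from $\mH$ to $\mH'$ costs the work $\mH'(x)-\mH(x)$. The total work is
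\[
\mW=\int_0^\tau\partial_t\mH(t,x(t))\,dt+\text{(work of the quenches)},
\]
including an initial quench from $\mH_0$ and a final one to $\mH_f$.

We use two standard identities, and only for smooth, strongly confining potentials; see \cite[Secs.~VII and VIII]{CGT}. If $\rho_t$ is the density of $x(t)$ and $\mF(\rho;\mH)=\int\rho(\mH+\log\rho)$, then
\begin{equation}\label{eq:mean}
\mE\{\mW\}=\Delta\mF+\int_0^\tau\!\!\int|\nabla(\mH+\log\rho_t)|^2\rho_t\,dx\,dt .
\end{equation}
If the system starts in equilibrium, the Jarzynski equality states that $\mE\{e^{-\mW}\}=\int e^{-\mH_f}/\int e^{-\mH_0}$.

\subsection{Thermomajorization}
A \emph{state} is a pair $A=(\rho,g)$ of nonnegative integrable functions with $\rho=0$ wherever $g=0$. We call $\rho$ the mass, $g$ the weight and $r=\rho/g$ the ratio. The Hamiltonian of the state is $-\log g$.

Let $\cK$ be the set of convex, nondecreasing, $1$-Lipschitz functions on $\mR$ that vanish on $(-\infty,0]$. These are the mixtures, of total mass at most one, of the functions $(r-s)_+$ with $s\ge0$. If $\Phi(x,\cdot)\in\cK$ for all $x$, write
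\[
\pair{\Phi}{A}=\int\Phi(x,\rho/g)\,g\,dx .
\]
Checking on the functions $(r-s)_+$ gives
\begin{equation}\label{eq:cont}
|\pair{\Phi}{A}-\pair{\Phi}{A'}|\le\|\rho-\rho'\|_1+\int\rho\,\frac{|g-g'|}{\max(g,g')}\,dx .
\end{equation}
Hence $\pair{\Phi}{A'}\to\pair{\Phi}{A}$ uniformly in $\Phi$ as $A'\to A$ in $L^1\times L^1$.

The state $A$ \emph{thermomajorizes} $A'$ if $\int(\rho'-sg')_+\le\int(\rho-sg)_+$ for all $s\ge0$. We need the finite case of the submartingale coupling theorem \cite{Strassen}. Let $m_i,m_j'>0$ have equal sums, let $r_i,r_j'\ge0$, and suppose that $\sum m_j'(r_j'-s)_+\le\sum m_i(r_i-s)_+$ for all $s\ge0$. Then there are $\gamma_{ij}\ge0$ with
\begin{equation}\label{eq:HLP}
\sum_j\gamma_{ij}=m_i,\qquad\sum_i\gamma_{ij}=m_j',\qquad\sum_i\gamma_{ij}r_i\ge m_j'r_j' .
\end{equation}

\subsection{Optimal mass transport}
We refer to \cite{Vil}. For measures $\mu,\mu'$ with equal masses and finite first moments, the Kantorovich--Rubinstein theorem gives $W_1(\mu,\mu')=\max\int\phi\,d(\mu-\mu')$ over $1$-Lipschitz $\phi$. For any maximizer $\phi$, some coupling of $\mu$ and $\mu'$ is concentrated on $\{\phi(x)-\phi(y)=|x-y|\}$. Also, $W_2(\rho_0,\rho_f)^2/t_f$ is the supremum of $\int\phi(t_f)\rho_f-\int\phi(0)\rho_0$ over bounded Lipschitz $\phi(t,x)$ with $\phi_t+|\nabla\phi|^2/4\le0$.

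\section{Regulation under a work budget}\label{sec:reg}
Let $A=(\rho,g)$ and $A'=(\rho',g')$ be states. Run a protocol from $-\log g$ to $-\log g'$ with initial mass $\rho$, and let $\nu$ be the density of the final position on the event $\{\mW\le\delta\}$. We say that the protocol \emph{steers $A$ to $A'$ within $(\tau,\delta,\epsilon)$} if its duration is at most $\tau$ and
\[
\int(\rho'-\nu)_+\,dx\le\epsilon .
\]
By the Markov property, the three tolerances add when protocols are concatenated.

A budget $w$ is absorbed into the terminal weight. From now on,
\[
A_0=(\rho_0,g_0),\quad A_f=(\rho_f,g_f),\qquad g_0=e^{-\mH_0},\quad g_f=e^{w-\mH_f},
\]
are states with $\int\rho_0=1$ and $\int\rho_f\le1$.

\begin{problem}\label{pro}
Given $t_f>0$, find the infimum $\cE$ of all $\epsilon$ such that, for every $\delta>0$, some protocol steers $A_0$ to $A_f$ within $(t_f+\delta,\delta,\epsilon)$.
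\end{problem}

When $\int\rho_f=1$, the error is the probability that a run exceeds the budget or ends at a point different from an optimally coupled sample of $\rho_f$.

Let $\cB(t_f)$ be the set of continuous functions $\Phi$ on $[0,t_f]\times\mR^n\times\mR$ such that $\Phi(t,x,\cdot)\in\cK$ and, in the sense of distributions for $0<t<t_f$,
\begin{equation}\label{eq:lin}
\Phi_t+v\cdot\nabla\Phi_r-|v|^2\Phi_{rr}\le0\qquad\text{for every }v\in\mR^n .
\end{equation}
Maximizing over $v$ gives \eqref{eq:bellman}. Taking $v=0$ shows that $\Phi$ is nonincreasing in $t$. We call $\Phi$ \emph{regular} if it is smooth and each derivative of $\Phi_r$ is bounded.

\begin{thm}\label{thm:main}
If $n\ge2$, the value of Problem~\ref{pro} is
\begin{equation}\label{eq:main}
\cE=\sup_{\Phi\in\cB(t_f)}\big\{\pair{\Phi(t_f)}{A_f}-\pair{\Phi(0)}{A_0}\big\},
\end{equation}
and the supremum may be restricted to regular $\Phi$. In particular, $\cE=0$ if and only if \eqref{eq:laws} holds for all $\Phi\in\cB(t_f)$. If $n=1$, then $\cE$ is at least the right-hand side of \eqref{eq:main}.
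\end{thm}

The proof occupies the next three sections.

\section{Second laws in finite time}\label{sec:nec}
In this section $n\ge1$. We add a coordinate that records the heat released. This is a dynamic form of the Gibbs rescaling used in \cite{RSS,Egloff}.

\begin{lemma}\label{lem:nec}
Consider a protocol of duration $\tau$ from $\mH_0$ to $\mH_f$, and let $\nu$ be the density of $x(\tau)$ on $\{\mW\le w\}$. Then $\pair{\Phi(\tau)}{(\nu,g_f)}\le\pair{\Phi(0)}{A_0}$ for every regular $\Phi\in\cB(\tau)$.
\end{lemma}

\begin{IEEEproof}
By truncating $\rho_0$ and using \eqref{eq:cont}, we may assume that $r_0=\rho_0/g_0\le S$. Let $\theta$ be uniform on $(0,1)$ and independent of the motion, let $\mW(t)$ be the work up to time $t$, and set
\[
z(t)=\theta\exp\big(\mW(t)-\mH(t,x(t))\big).
\]
A quench does not change $z$. Initially, $(x,z)$ has the density $u(0,x,z)=r_0(x)1\{0<z<g_0(x)\}$. We claim that at time $\tau$ it has a density $u(\tau)$ with
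\begin{equation}\label{eq:mono}
\iint\Phi(\tau,x,u(\tau,x,z))\,dz\,dx\le\iint\Phi(0,x,u(0,x,z))\,dz\,dx=\pair{\Phi(0)}{A_0}.
\end{equation}

Suppose first that $\mH$ is piecewise constant in time. On an interval where $e^{-\mH}=g$, the variable $\zeta=z/g(x)$ is constant. So for each $\zeta$, the function $r(t,x)=u(t,x,\zeta g(x))$ solves $r_t=g^{-1}\nabla\cdot(g\nabla r)$ and stays in $[0,S]$. Therefore
\begin{equation}\label{eq:ibp}
\frac d{dt}\int\Phi(t,x,r)\,g\,dx=\int\big[\Phi_t-\nabla r\cdot\nabla\Phi_r-|\nabla r|^2\Phi_{rr}\big]g\,dx\le0,
\end{equation}
by \eqref{eq:lin} with $v=-\nabla r$. The integration by parts is valid because $\int g<\infty$, $r(t)$ lies in the domain of the self-adjoint generator, and $\Phi_r(t,x,r(t,x))\in H^1(g\,dx)$. Integrating over $\zeta$, with $dz=g\,d\zeta$, gives \eqref{eq:mono}.

For a general protocol, freeze $\mH$ on the intervals of finer and finer partitions that contain the jump times, and use the same noise. By Gronwall's inequality the paths converge uniformly, so $(x(\tau),z(\tau))$ converges almost surely. The densities are bounded by $S$ and hence converge weakly-$*$. The left side of \eqref{eq:mono} is lower semicontinuous under this convergence, since $\Phi$ is nonnegative and convex in $r$. This proves the claim.

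On $\{\mW\le w\}$ we have $z(\tau)<g_f(x(\tau))$. Thus $\nu(x)\le\int_0^{g_f(x)}u(\tau,x,z)\,dz$, and the lemma follows from \eqref{eq:mono} and Jensen's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Phi\in\cB(t_f)$. Convolve it with a smooth probability kernel supported in $\{|t|<\delta,\ |x|<\delta,\ 0<r<\delta\}$. The result $\tilde\Phi$ is regular on $[\delta,t_f-\delta]$ and satisfies \eqref{eq:lin}, because \eqref{eq:lin} is linear with constant coefficients. With $c=(t_f-2\delta)/(t_f+\delta)$, the function $\Phi^\delta(t,x,r)=\tilde\Phi(\delta+ct,\sqrt c\,x,r)$ is a regular element of $\cB(t_f+\delta)$.

Suppose a protocol steers $A_0$ to $A_f$ within $(t_f+\delta,\delta,\epsilon)$. Apply Lemma~\ref{lem:nec} with the budget $w+\delta$. Since $0\le\Phi^\delta_r\le1$ and $\Phi^\delta$ is nonincreasing in time,
\[
\epsilon\ge\pair{\Phi^\delta(t_f+\delta)}{(\rho_f,e^\delta g_f)}-\pair{\Phi^\delta(0)}{A_0}.
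\]
Let $\delta\to0$. The two integrands converge pointwise and are dominated by $\rho_f$ and $\rho_0$.
\end{IEEEproof}

\begin{remark}
The bound in \eqref{eq:W2law} is a limit of these laws. Suppose that $r_0\le S$, $\int\rho_f=1$ and $\cE=0$. The function $(r-S)_+$ shows that $\rho_f/g_f\le S$. The argument above then involves only $r\le S$, so it applies to a small multiple of $\Phi=r^pe^{(p-1)\phi/p}$, for $p>1$ and $\phi(t,x)$ bounded and Lipschitz. For this $\Phi$, inequality \eqref{eq:bellman} reads $\phi_t+|\nabla\phi|^2/4\le0$. Differentiating \eqref{eq:laws} at $p=1$ and optimizing over $\phi$ gives $w\ge\Delta\mF+W_2(\rho_0,\rho_f)^2/t_f$.
\end{remark}

\section{Hamiltonians with many wells}\label{sec:con}
Let $n\ge2$. The protocols alternate two operations. The first rearranges the state inside small cubes, and takes almost no time. The second lets the particle diffuse along thin channels of constant potential, and costs no work.

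We use one observation repeatedly. If $A^k\to A$ in $L^1\times L^1$, then $g^k/g\to1$ in $\rho$-measure. Hence, for each $\delta>0$, a single quench steers $A$ to $A^k$, or $A^k$ to $A$, within $(0,\delta,o(1))$. So a state may be replaced by a close $L^1$ approximation.

\subsection{Walls}
\emph{Compartments} are finitely many bounded connected Lipschitz domains with disjoint closures. Let $D$ be their union. A \emph{walled weight} $g$ vanishes off $D$ and agrees on $D$ with a smooth positive function $\tilde g$ on $\mR^n$. Under such a weight the particle diffuses in the potential $-\log g$ and is reflected at $\partial D$. A \emph{walled protocol} is a finite sequence of such stages, separated by quenches. A particle that a quench leaves outside the compartments has $\mW=+\infty$.

\begin{lemma}\label{lem:walls}
If a walled protocol steers $A$ to $A'$ within $(\tau,\delta,\epsilon)$, then for every $\epsilon'>0$ a protocol does so within $(\tau,\delta+\epsilon',\epsilon+\epsilon')$.
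\end{lemma}

\begin{IEEEproof}
In each stage use the weight $g^k=\chi_k\tilde g+(1-\chi_k)k^{-1}e^{-|x|^2}$, where the cutoffs $\chi_k$ equal one on $\bar D$ and have supports shrinking to $\bar D$. Then $g^k=g$ on $D$ and $\int_{D^c}g^k\to0$.

Start from a bounded ratio supported in $D$. The solutions $r^k$ are uniformly bounded, and so are the energies $\iint|\nabla r^k|^2g^k$. By the Cauchy--Schwarz inequality, the contribution of $D^c$ to the weak form of the equation tends to zero. Every weak limit is therefore the unique solution of the Neumann problem in $D$. Interior parabolic estimates give convergence in $L^1(D)$ at each positive time. By contractivity, the evolution operators converge strongly on all densities in $L^1(D)$.

After discarding an event of small probability, divide the range of the work of each quench into finitely many intervals, so short that the total uncertainty is below $\epsilon'$. Each sequence of intervals defines an event. The final density on that event is obtained by alternating evolution operators with multiplications by indicators, so it converges in $L^1$. Sum over the sequences compatible with $\mW\le\delta$.
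\end{IEEEproof}

\subsection{Local rearrangement}
A state is \emph{simple} if $\rho$ and $g$ are constant on each of finitely many disjoint closed axis-parallel boxes and vanish elsewhere. The next lemma is a continuum version of the constructions in \cite{Aberg,Egloff,Perry}.

\begin{lemma}\label{lem:slow}
Let $A,A'$ be simple states in an open cube $Q$, and let $d\ge0$ satisfy $\int(\rho'-sg')_+\le\int(\rho-sg)_++d$ for all $s\ge0$. For every $\epsilon>0$ there are $T<\infty$ and a walled protocol inside $Q$ that steers $A$ to $A'$ within $(T,\epsilon,d+\epsilon)$.
\end{lemma}

\begin{IEEEproof}
We first describe an isothermal step. Suppose the ratio is constant in one compartment, and let $\hat g,\hat g'$ be smooth positive weights on it with equal integrals. Quench successively through $\hat g_j=\hat g+(j/J)(\hat g'-\hat g)$, $j=0,\dots,J$, and wait a long time after each quench. The positions at the quenches are then nearly independent, with laws proportional to $\hat g_j$. The work $-\log(\hat g_{j+1}/\hat g_j)$ is uniformly $O(J^{-1})$, and its mean under this law is $O(J^{-2})$. So the total work tends to zero in probability as $J\to\infty$, and the final ratio approaches the initial one. By $L^1$ approximation, $\hat g$ and $\hat g'$ may be any nonnegative weights with equal positive integrals.

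Now cap the ratio of $A'$ at the level that removes the mass $\min(d,\int\rho')$. This replaces $\int(\rho'-sg')_+$ by $(\int(\rho'-sg')_+-d)_+$, so we may assume $d=0$. Creating or deleting a box without mass is free, so we may also assume equal total weights. Let $m_i,r_i$ and $m_j',r_j'$ be the total weights and the ratios of the boxes of $A$ and $A'$, and take $\gamma_{ij}$ from \eqref{eq:HLP}. Choose small boxes $C_{ij}\subset Q$, disjoint from each other and from the boxes of $A$ and $A'$.

Since $n\ge2$, removing disjoint closed boxes leaves $Q$ connected. Thus any subfamily of a disjoint family of boxes lies in one compartment whose closure avoids the others. For each $i$ in turn, enclose box $i$ of $A$ together with the boxes $C_{ij}$. An isothermal step moves its weight into the $C_{ij}$, in the amounts $\gamma_{ij}$ and at the ratio $r_i$. Then, for each $j$ in turn, enclose the boxes $C_{ij}$ together with box $j$ of $A'$. Replace the weight there by a smooth positive approximation and wait. The ratio approaches $\sum_i\gamma_{ij}r_i/m_j'\ge r_j'$. Another isothermal step moves the weight into box $j$. The boxes not involved in a step are compartments in equilibrium and do not change.
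\end{IEEEproof}

Partition $\mR^n$ into half-open cubes of side $\eta$. Let $\cC_\eta$ be the set of functions $\Phi(x,r)$ that are constant in $x$ on each cube and have $\Phi(x,\cdot)\in\cK$. Define
\begin{equation}\label{eq:d}
d_\eta(A,A')=\sup_{\Phi\in\cC_\eta}\big\{\pair{\Phi}{A'}-\pair{\Phi}{A}\big\}
=\sum_Q\sup_{s\ge0}\int_Q\big[(\rho'-sg')_+-(\rho-sg)_+\big]dx .
\end{equation}

\begin{lemma}\label{lem:local}
For any states $A,A'$ and any $\eta,\delta,\epsilon>0$, some protocol steers $A$ to $A'$ within
\[
\Big(3\eta,\ \ 3\delta,\ \ d_\eta(A,A')+\frac{n\eta\,(\|\rho\|_1+\|\rho'\|_1)}{e^{-\delta}-1+\delta}+\epsilon\Big).
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:cont} we may take $A$ and $A'$ simple, with each box interior to a cube. Apply Lemma~\ref{lem:slow} in the finitely many relevant cubes, one after another, and let $T$ be the total time. If the contents of every cube are shrunk about its center by a factor $\lambda_*$, keeping masses and total weights, the same operations take the time $\lambda_*^2T$. Choose $\lambda_*<1$ with $\lambda_*^2T\le\eta$. It remains to shrink $A$, and later to expand the shrunken $A'$, in time $\eta$ each.

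Let $\lambda(t)$ be affine on $[0,\eta]$, with end values $1$ and $\lambda_*$ in either order. Consider a box $C$ of total weight $m$ in the cube with center $a$. Let $V$ be a sum of smooth convex functions of the single coordinates, constant on $C$ and steep outside it, with quadratic growth, bounded Hessian and $\int e^{-V}=1$. Put $y=a+(x-a)/\lambda(t)$ and
\[
\mH_C(t,x)=V(y)+n\log\lambda(t)-\frac{\dot\lambda}{2\lambda(t)}|x-a|^2,
\]
where the last term is switched on at time $0$ and off at time $\eta$. Under $\mH_C$ we have $dy=-\lambda^{-2}\nabla V\,dt+\sqrt2\,\lambda^{-1}dB$. So if $y(0)$ has the density $e^{-V}$, so does $y(t)$. The free energy vanishes at both ends, and \eqref{eq:mean} gives
\[
\mE\{\mW\}=\eta\,\dot\lambda^2\,\mE\{|y-a|^2\}\le n\eta
\]
for steep $V$. By the Jarzynski equality, $\mE\{e^{-\mW}-1+\mW\}\le n\eta$. Markov's inequality then gives $\mP(\mW>\delta)\le n\eta/(e^{-\delta}-1+\delta)$.

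Enlarge the boxes slightly, keeping them disjoint and interior to their cubes. Their images under the homotheties remain disjoint. So there is one protocol that equals $\mH_C-\log m$ on the image of each enlarged box. Now let the steepness of each $V$ tend to infinity. Then $e^{-V}$ tends in $L^1$ to the uniform density on $C$. Moreover, $y$ leaves the enlarged box with vanishing probability, since a coordinate would have to cross a fixed margin against a diverging drift in bounded time. The estimate for one box therefore holds for all boxes at once, up to arbitrarily small additional work and error. Adding the three stages and using Lemma~\ref{lem:walls} completes the proof.
\end{IEEEproof}

\subsection{Wires}
A \emph{wire} is a segment $\{x+\xi e:0\le\xi\le\ell\}$, where the unit vector $e$ has no zero coordinate, together with a weight $m>0$ per unit length and a bounded profile $r(\xi)\ge0$. A \emph{wire system} $\alpha$ is a finite list of wires, possibly empty. The wires may cross or overlap. Set
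\[
\pair{\Phi}{\alpha}=\sum_{\text{wires}}m\int_0^\ell\Phi(x+\xi e,r(\xi))\,d\xi ,
\]
and extend $d_\eta$ to wire systems by the first formula in \eqref{eq:d}. Let $P_h\alpha$ be obtained by running the Neumann heat equation $r_t=r_{\xi\xi}$ for a time $h$ on each wire separately.

\begin{lemma}\label{lem:wire}
Given $\alpha$ and $\eta,h,\epsilon>0$, there are states $A,A'$ such that some protocol steers $A$ to $A'$ within $(h,\epsilon,\epsilon)$, and
\[
|\pair{\Phi}{A}-\pair{\Phi}{\alpha}|\le\epsilon,\qquad|\pair{\Phi}{A'}-\pair{\Phi}{P_h\alpha}|\le\epsilon\qquad\text{for all }\Phi\in\cC_\eta .
\]
\end{lemma}

\begin{IEEEproof}
Wires are transversal to the faces of the cubes. Translating or thickening them slightly therefore changes the pairings by a small amount, uniformly on $\cC_\eta$. After generic translations, the $K$ wires meet only in a finite set $Z$ of interior points. Thicken each wire to a cylinder of radius $\varrho$, with the same weight per unit length and with a ratio that is constant on cross-sections. If $n\ge3$, we can take $Z$ empty. The cylinders are then compartments, and Lemma~\ref{lem:walls} applies.

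For $n=2$, remove from each cylinder a slice of length $O(\varrho)$ around each of its points in $Z$, long enough that the remaining pieces stay clear of all other cylinders. Let $A$ be the state on these pieces. Divide $[0,h]$ into $M$ rounds of $K$ equal phases. In phase $i$, restore the slices of wire $i$ only. At the end of the phase, remove them and give up the particles inside. This is a walled protocol, and the work on the retained runs is zero. Let $A'$ be the resulting state.

Let $\varrho\to0$ with $M$ fixed. The slices carry a mass $O(\varrho)$, and the Neumann semigroup of an interval depends strongly continuously on its end points. In the limit, the profile of wire $i$ evolves by its Neumann Laplacian $\Delta$ in phase $i$. In the other phases it evolves by the Laplacian $\Delta_Z$ with additional Neumann conditions on $Z$.

Kato's theorem \cite{Kato} states that, for nonpositive self-adjoint operators $X,Y$ with a densely defined form sum, $(e^{hX/M}e^{hY/M})^M$ converges strongly to the semigroup of that sum at time $h$. The form of $\Delta_Z$ extends the form of $\Delta$, so the form sum of $K^{-1}\Delta$ and $(1-K^{-1})\Delta_Z$ is $\Delta$. The order of the phases affects only the outermost factors, which tend strongly to the identity. Hence the profiles converge in $L^2$ to those of $P_h\alpha$ as $M\to\infty$, and Lemma~\ref{lem:walls} applies again.
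\end{IEEEproof}

\section{Completeness of the second laws}\label{sec:comp}
We now optimize over chains of these two operations. The multipliers of the resulting convex program converge, after smoothing, to a solution of \eqref{eq:lin}.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $E$ be the supremum in \eqref{eq:main} over regular $\Phi$. Fix $\delta>0$ and an integer $N$, and put $h=(t_f+\delta)/N$.

\emph{Step 1: a protocol.} Define
\[
e_N=\inf_{\alpha_1,\dots,\alpha_N}\Big\{d_\eta(A_0,\alpha_1)+\sum_{k=1}^{N-1}d_\eta(P_h\alpha_k,\alpha_{k+1})+d_\eta(P_h\alpha_N,A_f)\Big\}.
\]
Empty systems show that $e_N\le1$. Since $r_+\in\cC_\eta$ and $P_h$ conserves mass, every $\alpha_k$ in a nearly optimal chain has mass at most $3$. Apply Lemmas~\ref{lem:local} and~\ref{lem:wire} alternately along such a chain, with $\delta/(4N+4)$ in place of $\delta$ in Lemma~\ref{lem:local}. If $\eta$ is small enough, depending only on $n,N,\delta$, the result steers $A_0$ to $A_f$ within $(t_f+2\delta,\delta,e_N+\delta)$. Fix such an $\eta=\eta_N$. Since $\delta$ is arbitrary, it suffices to prove that $\limsup_Ne_N\le E$.

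\emph{Step 2: duality.} The expression minimized in $e_N$ is the supremum, over $\Phi_0,\dots,\Phi_N\in\cC_\eta$, of
\[
\pair{\Phi_N}{A_f}-\pair{\Phi_0}{A_0}+\sum_{k=1}^N\big[\pair{\Phi_{k-1}}{\alpha_k}-\pair{\Phi_k}{P_h\alpha_k}\big].
\]
The set $\cC_\eta$ is convex, and it is compact and metrizable under pointwise convergence. The expression is affine in the $\Phi_k$, and continuous by dominated convergence. It is also affine in the $\alpha_k$, where wire systems are combined by scaling their weights and joining the lists. By Fan's minimax theorem \cite{Fan}, we may exchange the infimum and the supremum, and the supremum is attained. The infimum over the $\alpha_k$ is $-\infty$ unless every bracket is always nonnegative. So there are $\Phi_k\in\cC_\eta$ with
\begin{equation}\label{eq:dual}
e_N=\pair{\Phi_N}{A_f}-\pair{\Phi_0}{A_0},\qquad\pair{\Phi_k}{P_h\alpha}\le\pair{\Phi_{k-1}}{\alpha}\quad\text{for all }\alpha,k .
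\end{equation}
Short wires with constant profiles show that $\Phi_k\le\Phi_{k-1}$.

\emph{Step 3: smoothing.} Fix $0<\vartheta<\delta$ and a smooth probability kernel $\kappa$ supported in $\{0<s<\vartheta,\ |y|<\vartheta,\ 0<q<\vartheta\}$. For $0\le t\le t_f$, set
\[
\Psi^N(t,x,r)=\int\Phi_{\lfloor(t+s)/h\rfloor}(x+y,r-q)\,\kappa(s,y,q)\,ds\,dy\,dq .
\]
Translates of wires are wires, and the heat semigroup satisfies $(P_tr-q)_+\le P_t[(r-q)_+]$. Iterating \eqref{eq:dual} therefore gives
\begin{equation}\label{eq:wireineq}
\pair{\Psi^N(t+t')}{P_{t'}\alpha}\le\pair{\Psi^N(t)}{\alpha}
\end{equation}
whenever $t'$ is a multiple of $h$ and $0\le t\le t+t'\le t_f$. Next, use $\Phi_N\le\Phi_k\le\Phi_0$, estimate \eqref{eq:cont} for the translations by $y$, and the Lipschitz bound for the shifts by $q$. This gives
\[
e_N\le\pair{\Psi^N(t_f)}{A_f}-\pair{\Psi^N(0)}{A_0}+\omega(\vartheta),
\]
where $\omega(\vartheta)\to0$ as $\vartheta\to0$, and $\omega$ depends only on $A_0$ and $A_f$.

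Each derivative of $\Psi^N_r$ is bounded uniformly in $N$. Take a subsequence that realizes $\limsup e_N$ and along which $\Psi^N$ converges locally, with all derivatives, to a function $\Phi$. Then $\Phi$ is regular, $\Phi(t,x,\cdot)\in\cK$, and $\Phi$ satisfies \eqref{eq:wireineq} for all $t'$. By dominated convergence,
\begin{equation}\label{eq:limsup}
\limsup_Ne_N\le\pair{\Phi(t_f)}{A_f}-\pair{\Phi(0)}{A_0}+\omega(\vartheta).
\end{equation}

\emph{Step 4: the differential inequality.} Take one wire with a smooth positive profile that is constant near both ends. Differentiating \eqref{eq:wireineq} for $\Phi$ at $t'=0$ gives, as in \eqref{eq:ibp},
\[
\int_0^\ell\big[\Phi_t-r_\xi\,e\cdot\nabla\Phi_r-r_\xi^2\,\Phi_{rr}\big]d\xi\le0 .
\]
By approximation in $H^1(0,\ell)$, this holds for positive affine profiles. Shrinking the wire to a point gives \eqref{eq:lin} for $r>0$ and $v=-r_\xi e$. These vectors are dense in $\mR^n$, and $\Phi=0$ for $r\le0$. Hence $\Phi\in\cB(t_f)$, and \eqref{eq:limsup} yields $\limsup e_N\le E+\omega(\vartheta)$. Let $\vartheta\to0$.
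\end{IEEEproof}

\begin{remark}
For $n\ge2$, the error $\cE$ decreases to $\sup_{s\ge0}\int[(\rho_f-sg_f)_+-(\rho_0-sg_0)_+]$ as $t_f\to\infty$. The lower bound follows from $\Phi=(r-s)_+$, and the upper bound from Lemma~\ref{lem:slow} in one large cube. Thus thermomajorization is the limit of Theorem~\ref{thm:main} for unlimited time.
\end{remark}

\section{Connection to optimal transport and the Jarzynski equality}\label{sec:KR}
Suppose that the system starts in equilibrium, $\rho_0=e^{-\mH_0}/Z_0$. We drop the terminal density and ask only that the particle end in a measurable set $U$, which may be all of $\mR^n$. Let $\epsilon_*$ be the infimum of the failure probability
\[
\mP\big(\mW>w\ \text{ or }\ x(\tau)\notin U\big)
\]
over protocols of duration $\tau\le t_f$. Put $g=1_U\,e^{w-\mH_f}/Z_0$, and let $G$ be the standard normal distribution function.

\begin{thm}\label{thm:KR}
If $n\ge2$ and $\rho_0,g$ have finite first moments, then
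\begin{equation}\label{eq:KR}
\epsilon_*=\sup_{\operatorname{Lip}\phi\le1}\int G\Big(\sqrt{2/t_f}\;\phi(x)\Big)\big(\rho_0(x)-g(x)\big)\,dx .
\end{equation}
The inequality ``$\ge$'' holds for all $n\ge1$ and without moment assumptions.
\end{thm}

For $U=\mR^n$, constant $\phi$ give $\mP(\mW\le w)\le e^{w-\Delta\mF}$, where $\Delta\mF$ is the equilibrium free energy difference. This is the usual consequence of the Jarzynski equality, and \eqref{eq:KR} is its sharp finite-time form.

\begin{IEEEproof}
Adding one constant to both end Hamiltonians, and setting $\mH_f=\infty$ off $U$, we may assume that $g_0=\rho_0$ and $g_f=g$. Write $k=\sqrt{2/t_f}$ and $J(b)=\int G(b)(\rho_0-g)$, where $b$ ranges over $k$-Lipschitz functions.

\emph{Lower bound.} Let $Y_1,Y_2$ be jointly normal and standard, with correlation $\sigma=\sqrt{t/t_f}$. For $0\le r\le1$, set
\[
\Phi(t,x,r)=\mP\big(Y_1\le G^{-1}(r),\ Y_2\ge b(x)\big).
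\]
Extend $\Phi$ by zero for $r<0$ and with slope one for $r>1$. Mossel and Neeman \cite{MN} use the bivariate normal distribution function in a similar way to prove Borell's noise stability inequality. With $a=G^{-1}(r)$ and $q=(\sigma a-b)/\sqrt{1-\sigma^2}$, we have $\Phi_r=G(q)$ and
\[
\Phi_t=-\frac{G'(a)G'(q)}{2t_f\,\sigma\sqrt{1-\sigma^2}},\qquad
\nabla\Phi_r=-\frac{G'(q)\nabla b}{\sqrt{1-\sigma^2}},\qquad
\Phi_{rr}=\frac{\sigma\,G'(q)}{G'(a)\sqrt{1-\sigma^2}} .
\]
So \eqref{eq:bellman} is equivalent to $|\nabla b|^2\le2/t_f$. For $0<t<t_f$, the slope $\Phi_r$ is continuous across $r=0$ and $r=1$, so no singular terms arise there. Hence $\Phi\in\cB(t_f)$. Moreover, $\Phi(0,x,1)=G(-b)$ and $\Phi(t_f,x,r)=(r-G(b))_+$.

If $\nu$ is the final density on the successful runs of a protocol, then $\cE=0$ for the target $(\nu,g)$. Theorem~\ref{thm:main} gives $\int\nu-\int G(b)g\le\int G(-b)\rho_0$, that is, $1-\int\nu\ge J(b)$.

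\emph{Transport between two points.} Let $\Phi\in\cB(t_f)$ be regular, let $x\ne y$, and put $V=(y-x)/t_f$. The function
\[
u(t,z)=G\Big(-\frac{\log z+|V|^2t}{|V|\sqrt{2t}}\Big),\qquad z>0,
\]
solves $u_t=|V|^2(z^2u_z)_z$ with $u(0,z)=1\{z<1\}$. Integrating by parts in $z$,
\[
\frac d{dt}\int_0^\infty\Phi(t,x+tV,u)\,dz=\int_0^\infty\big[\Phi_t-zu_zV\cdot\nabla\Phi_r-|zu_zV|^2\Phi_{rr}\big]dz\le0 .
\]
Let $\bar u$ be the mean of $u(t_f,\cdot)$ over $(0,m)$. Jensen's inequality gives
\begin{equation}\label{eq:p2p}
m\,\Phi(t_f,y,\bar u)\le\Phi(0,x,1).
\end{equation}
With $D=k|x-y|$, direct integration gives
\begin{equation}\label{eq:ubar}
m\bar u=G\Big(\frac{\log m}D-\frac D2\Big)+m\,G\Big(-\frac{\log m}D-\frac D2\Big)\le1 .
\end{equation}
For $x=y$, \eqref{eq:p2p} holds with $m=\bar u=1$.

\emph{Upper bound.} We construct a target $(\nu,g)$ with $\cE=0$ and $\int\nu=1-\sup J$. A maximizing sequence for $J$ has a subsequence that converges locally uniformly, either to a $k$-Lipschitz function $b$ or to $\pm\infty$.

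Suppose the limit $b$ is finite, and put $\mu=G'(b)\rho_0$ and $\mu'=G'(b)g$. The first-order condition is $\int(\tilde b-b)\,d(\mu-\mu')\le0$ for all $k$-Lipschitz $\tilde b$. So $\mu$ and $\mu'$ have equal masses, and $b/k$ is a Kantorovich potential for them. Take a coupling concentrated on $\{b(x)-b(y)=k|x-y|\}$, divide it by $G'(b(x))$, and call the result $\Gamma$. Put $m(x,y)=G'(b(x))/G'(b(y))$. The first marginal of $\Gamma$ is $\rho_0$, and the second marginal of $m\Gamma$ is $g$. Formula \eqref{eq:ubar} becomes
\[
m\bar u=G(-b(x))+m\,G(b(y)),
\]
which also holds for $x=y$. Let $\nu\le g$ be the second marginal of $m\bar u\,\Gamma$. Then $\int\nu=1-J(b)$. By Jensen's inequality and \eqref{eq:p2p},
\[
\pair{\Phi(t_f)}{(\nu,g)}\le\int m\,\Phi(t_f,y,\bar u)\,d\Gamma\le\pair{\Phi(0)}{A_0}
\]
for every regular $\Phi\in\cB(t_f)$. Theorem~\ref{thm:main} gives $\cE=0$.

For infinite limits, note that the normalized kernels $G(-R-k|x|)$ form an approximate identity as $R\to\infty$. Hence, for integrable $\psi$,
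\begin{equation}\label{eq:approxid}
\int G(b)\,\psi\le0\ \text{ for all $k$-Lipschitz }b\quad\Longrightarrow\quad\psi\le0\ \text{ a.e.}
\end{equation}
If the limit is $-\infty$, then $\sup J=0$, and \eqref{eq:approxid} gives $\rho_0\le g$. A single quench then yields $\nu=\rho_0$. If the limit is $+\infty$, then $\sup J=1-\int g$, and \eqref{eq:approxid} applied with $-b$ gives $g\le\rho_0$. In this case $\nu=g$ satisfies \eqref{eq:laws}, because $\Phi$ is nonincreasing in time.

We have attained the right side of \eqref{eq:KR} with arbitrarily small slack in time and work. That side is continuous in $(t_f,w)$, since $\sup_y|G(cy)-G(y)|\to0$ as $c\to1$. Applying the result at $(t_f-\delta,w-\delta)$ removes the slack.
\end{IEEEproof}

In unlimited time, a transition between equilibria can be made with work that converges in probability to $\Delta\mF$ \cite{Aberg}. Under a deadline, certainty costs as much as it does with no time at all.

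\begin{cor}
Let $n\ge1$ and $t_f<\infty$, and let $\rho_0$ be any initial density, in equilibrium or not. If protocols of duration at most $t_f$ can make $\mP(\mW>w)$ arbitrarily small, then $\mH_f-\mH_0\le w$ almost everywhere on $\{\rho_0>0\}$. That is, a single quench already meets the budget.
\end{cor}

\begin{IEEEproof}
For an equilibrium start, combine the lower bound in Theorem~\ref{thm:KR} with \eqref{eq:approxid}. In general, for $s>0$, the density $\rho_0$ dominates a multiple of the equilibrium density restricted to $\{\rho_0\ge sg_0\}$. Apply the equilibrium case with $\mH_0=\infty$ off this set, and let $s\to0$.
\end{IEEEproof}

\begin{cor}
Let $n\ge2$, and let $\rho_0,\rho_f$ be the equilibrium densities of $\mH_0,\mH_f$, with finite first moments. Over protocols of duration at most $t_f$,
\[
\inf\mP(\mW>\Delta\mF)=\frac{W_1(\rho_0,\rho_f)+o(1)}{\sqrt{\pi t_f}}\qquad\text{as }t_f\to\infty .
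\]
\end{cor}

\begin{IEEEproof}
Here $g=\rho_f$. The function $G(k\phi)$ is Lipschitz with constant $kG'(0)=1/\sqrt{\pi t_f}$, which gives the upper bound. For the lower bound, insert a Kantorovich potential $\phi$ in \eqref{eq:KR}. Then $(G(k\phi)-\frac12)/k\to G'(0)\phi$, and dominated convergence applies.
\end{IEEEproof}

\section{Example: erasure of a bit}\label{sec:eg}
Let $n\ge2$. Take $\mH_0=\mH_f$ equal to zero on $[-L,L]\times[0,1]^{n-1}$ and infinite elsewhere, and start in equilibrium. The bit is the sign of $x_1$. Erasure succeeds if the particle ends in $U=\{x_1>0\}$ and the work is at most $w$, where $w\ge\log2$.

In \eqref{eq:KR}, the function $\rho_0-g$ is positive on the left half of the box and negative on the right half. On each line parallel to the $x_1$-axis, the best $k$-Lipschitz function with the value $c$ at $x_1=0$ is therefore $c-kx_1$. So the least failure probability is
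\begin{equation}\label{eq:erase}
\epsilon_*=\sup_{c\in\mR}\frac1{2L}\int_0^L\big[G(c+ks)-(e^w-1)\,G(c-ks)\big]ds,\qquad k=\sqrt{2/t_f}.
\end{equation}
At the Landauer budget $w=\log2$, the best choice is $c=0$, and
\[
\epsilon_*=\frac1{2L}\int_0^L\operatorname{erf}\big(s/\sqrt{t_f}\big)\,ds\ \sim\ \frac L{2\sqrt{\pi t_f}} .
\]
For any larger budget the error decays exponentially, with the exact rate
\begin{equation}\label{eq:rate}
\lim_{t_f\to\infty}\frac1{t_f}\log\frac1{\epsilon_*}=\frac{\log^2(e^w-1)}{4L^2}.
\end{equation}
To prove \eqref{eq:rate}, put $c=-\kappa/k$ with $\kappa>0$. Then $\log G(c)\sim-\kappa^2t_f/4$, and $G(c\pm ks)/G(c)\to e^{\pm\kappa s}$ uniformly on $[0,L]$. The integral in \eqref{eq:erase}, divided by $G(c)$, tends to a limit with the sign of $\kappa-\kappa_*$, where $\kappa_*=L^{-1}\log(e^w-1)$. Taking $\kappa\downarrow\kappa_*$ gives the lower bound on $\epsilon_*$. For the upper bound, fix $\kappa<\kappa_*$. Since $G$ is log-concave, the integral divided by $G(c)$ is nonincreasing in $c$. For large $t_f$ it is thus negative for all $c\ge-\kappa/k$, and so $\epsilon_*\le G(-\kappa/k+kL)$. Let $\kappa\uparrow\kappa_*$.

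\section{Conclusion}
For overdamped systems with an unrestricted potential in dimension at least two, one differential inequality determines which transitions are possible under a deadline and a work budget, and with what error. Thermomajorization, the Wasserstein-2 bound and the sharp finite-time form of the Jarzynski tail bound come from three families of its solutions.

The protocols approach the optimum through increasingly fine and steep potentials, and they do not control the work spent on failed runs. For any restricted class of protocols, the formulas remain valid as lower bounds. The construction uses a second dimension to let wells pass each other and to run many wires in parallel. We do not know whether the laws are complete in dimension one.

\begin{thebibliography}{99}
\bibitem{SchSei} T. Schmiedl and U. Seifert, ``Optimal finite-time processes in stochastic thermodynamics,'' \emph{Phys. Rev. Lett.}, vol. 98, 108301, 2007.
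\bibitem{Aur11} E. Aurell, C. Mej\'ia-Monasterio, and P. Muratore-Ginanneschi, ``Optimal protocols and optimal transport in stochastic thermodynamics,'' \emph{Phys. Rev. Lett.}, vol. 106, 250601, 2011.
\bibitem{Aur12} E. Aurell, K. Gaw\c{e}dzki, C. Mej\'ia-Monasterio, R. Mohayaee, and P. Muratore-Ginanneschi, ``Refined second law of thermodynamics for fast random processes,'' \emph{J. Stat. Phys.}, vol. 147, pp. 487--505, 2012.
\bibitem{CGT} Y. Chen, T. Georgiou, and A. Tannenbaum, ``Stochastic control and non-equilibrium thermodynamics: fundamental limits,'' arXiv:1802.01271, 2018.
\bibitem{HO} M. Horodecki and J. Oppenheim, ``Fundamental limitations for quantum and nanoscale thermodynamics,'' \emph{Nat. Commun.}, vol. 4, 2059, 2013.
\bibitem{Aberg} J. \AA berg, ``Truly work-like work extraction via a single-shot analysis,'' \emph{Nat. Commun.}, vol. 4, 1925, 2013.
\bibitem{Egloff} D. Egloff, O. Dahlsten, R. Renner, and V. Vedral, ``A measure of majorization emerging from single-shot statistical mechanics,'' \emph{New J. Phys.}, vol. 17, 073001, 2015.
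\bibitem{Jar} C. Jarzynski, ``Nonequilibrium equality for free energy differences,'' \emph{Phys. Rev. Lett.}, vol. 78, 2690, 1997.
\bibitem{RSS} E. Ruch, R. Schranner, and T. H. Seligman, ``The mixing distance,'' \emph{J. Chem. Phys.}, vol. 69, pp. 386--392, 1978.
\bibitem{Renes} J. M. Renes, ``Relative submajorization and its use in quantum resource theories,'' \emph{J. Math. Phys.}, vol. 57, 122202, 2016.
\bibitem{Perry} C. Perry, P. \'Cwikli\'nski, J. Anders, M. Horodecki, and J. Oppenheim, ``A sufficient set of experimentally implementable thermal operations for small systems,'' \emph{Phys. Rev. X}, vol. 8, 041049, 2018.
\bibitem{LK} M. Lostaglio and K. Korzekwa, ``Continuous thermomajorization and a complete set of laws for Markovian thermal processes,'' arXiv:2111.12130, 2021.
\bibitem{Dahl} O. Dahlsten, M.-S. Choi, D. Braun, A. Garner, N. Yunger Halpern, and V. Vedral, ``Entropic equality for worst-case work at any protocol speed,'' arXiv:1504.05152, 2015.
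\bibitem{CMG} V. Cavina, A. Mari, and V. Giovannetti, ``Optimal processes for probabilistic work extraction beyond the second law,'' arXiv:1604.08094, 2016.
\bibitem{MP} H. J. D. Miller and M. Perarnau-Llobet, ``Finite-time bounds on the probabilistic violation of the second law of thermodynamics,'' \emph{SciPost Phys.}, vol. 14, 072, 2023.
\bibitem{PEB} K. Proesmans, J. Ehrich, and J. Bechhoefer, ``Finite-time Landauer principle,'' \emph{Phys. Rev. Lett.}, vol. 125, 100602, 2020.
\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 423--439, 1965.
\bibitem{Vil} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{Kato} T. Kato, ``Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups,'' in \emph{Topics in Functional Analysis}. Academic Press, 1978, pp. 185--195.
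\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, pp. 42--47, 1953.
\bibitem{MN} E. Mossel and J. Neeman, ``Robust optimality of Gaussian noise stability,'' \emph{J. Eur. Math. Soc.}, vol. 17, pp. 433--482, 2015.
\end{thebibliography}
\end{document}
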